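# Pseudo-Transient Continuation for Quadratic Programming: Undecidability with Fixed Runge–Kutta Steps and EXPTIME-Hardness of the Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pseudo-transient continuation (PTC) solves a strictly convex quadratic program (QP) by integrating a globally stable piecewise affine system. We show that this solver can carry out arbitrary computations while it converges. With a suitable fixed step of Euler's method, or of the third-order formula in RK23, one QP with real algebraic data and a scalar parameter simulates a universal Turing machine. It is then undecidable whether a given constraint ever becomes active, and whether the convergence factor is below 0.01 or above 0.99, although every linear piece is integrated stably. Arbitrarily little beyond the stability limit, convergence itself is undecidable. For the exact flow with rational data, activation before a given time is EXPTIME-hard, even when the dual Hessian has condition number arbitrarily close to one. For short Euler steps, the same problem is EXPTIME-complete. All results concern exact arithmetic and the zero initial multiplier. The QPs have linearly independent constraints and fail strict complementarity.**

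***Index Terms*—Pseudo-transient continuation, quadratic programming, computational complexity, undecidability**

## I. Introduction

A QP solver inside a real-time controller should come with a prediction of its own behavior. Calogero, Pagone, and Rizzo [1] proposed a solver based on pseudo-transient continuation (PTC), proved that its flow converges globally, and integrated that flow with RK23. They observed that its cost follows the activity of the constraints, as for active-set methods, and left its computational complexity open.

For active-set methods, an exact answer is available. Arnström and Axehill [2] partition the parameter space of a Model Predictive Control (MPC) problem according to the sequence of active sets that the solver visits. Several results suggest that dynamical solvers could be analyzed in the same way. Under strict complementarity, related flows and iterations stop switching [3], [4]. Langlois, Onwunta, and Darbon [5] recently showed that the projected gradient flow of a convex QP has finitely many pieces without that hypothesis.

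This paper shows that exact prediction of PTC is impossible for the fixed-step solver and provably intractable for its flow:

1) Fixed-step Euler and RK23 discretizations simulate every Turing machine. Their constraint activations and convergence rates are therefore not computable (Theorem 1).
2) The flow simulates exponential time and space on QPs of polynomial size. No polynomial-time algorithm predicts its activations, and this conclusion needs no complexity conjecture (Theorem 2).

The closest hardness results for optimization algorithms reach polynomial space. They concern the simplex method [6] and online gradient descent, whose objective changes at each step [7]. Šíma and Orponen [8] simulate space-bounded machines by symmetric continuous-time networks, with no convexity requirement. Saturated linear systems with unrestricted matrices are Turing universal [9], and their stability is undecidable [10]. Our systems are autonomous gradient dynamics of one strongly convex function. We know of no earlier undecidability or EXPTIME-hardness result in this setting.

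We borrow the stack encoding from [9], the use of a clock that drives a weakly coupled network from [8], and the repeated folding of an interval from constructions such as [11]. The computation is stored in the direction of the error, so the decay of its norm does not erase it.

Outline: Section II proves the two theorems. Section III derives their consequences for the certification of MPC. Section IV states the limits of the results.

## II. Computational Power of Pseudo-Transient Continuation

Consider the QP

$$\min_x \tfrac12 x^\top Hx\quad\text{s.t.}\quad Dx\le q, \tag{1}$$

where $H\succ0$ and $D$ has full row rank. Set $G=DH^{-1}D^\top$, and let $\lambda^*$ be the unique optimal multiplier. With the time scale $\beta=1$, the PTC system of [1, eq. (22)] reads

$$\dot\lambda=-\alpha\lambda-[z]_+,\qquad z=(G-\alpha I)\lambda-q,\qquad \lambda(0)=0, \tag{2}$$

where $\alpha>0$ and $[\cdot]_+$ is the componentwise positive part. Row $i$ is *active* when $z_i>0$. Vector norms are Euclidean.

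Two conversions are common to both theorems:

1) from homogeneous gradient systems to instances of (2);
2) from Turing machines to programs made of linear maps and absolute values.

They are given in Sections II-A and II-B.

### A. Conversion of Gradient Systems into QPs

*Lemma 1:* Given a matrix $A$, a vector $y_0$, and $\alpha,\ell>0$, define

$$\hat A=\begin{bmatrix}A\\ \sqrt\ell\, I\\ -\sqrt\ell\, I\end{bmatrix},\qquad z^*=\frac{\alpha}{\sqrt\ell}\begin{bmatrix}0\\ y_0\\ -y_0\end{bmatrix},$$

and take $H=\operatorname{diag}(I,\alpha^{-1}I)$, $D=[\hat A\ \ I]$, and $q=-\hat Ay_0-z^*$. Then $G=\alpha I+\hat A\hat A^\top$, and $y=\hat A^\top(\lambda-\lambda^*)$ satisfies

$$\dot y=-\nabla f(y),\quad y(0)=y_0,\qquad f(y)=\tfrac{\alpha+\ell}{2}\|y\|^2+\tfrac12\|[Ay]_+\|^2. \tag{3}$$

The first block of $z$ equals $Ay$. Any explicit Runge–Kutta method applied to (2) induces the same method on (3), stage by stage.

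*Proof:* Put $y=y_0+\hat A^\top\lambda$, so that $z=\hat Ay+z^*$. Since $[v]_+-[-v]_+=v$,

$$\dot y=-\alpha(y-y_0)-A^\top[Ay]_+-(\ell y+\alpha y_0),$$

which is (3). At $\lambda=-[z^*]_+/\alpha$ we have $y=0$ and $\dot\lambda=0$, so this point is $\lambda^*$. Runge–Kutta formulas commute with affine maps. ■

Note that $H$ and $D$ do not depend on $y_0$, while $q$ is linear in it. Full squares of linear forms are allowed in $f$, because $v^2=[v]_+^2+[-v]_+^2$.

### B. Conversion of Turing Machines into Programs

We use one-tape machines with alphabet $\{-1,1\}$, blank $-1$, and absorbing final states. An input $w=w_1\dots w_n$ is written as $1,w_1,\dots,1,w_n$, followed by blanks. The *code* of a sequence $b_1,b_2,\dots$ is $\sum_i b_i4^{-i}$. We denote by $\vartheta(w)$ the code of the input tape, which is rational.

A *program* is a finite list of instructions on $\xi\in\mathbb R^d$. Each instruction is either $\xi\leftarrow M\xi$, with $M$ rational, or $\xi_1\leftarrow-|\xi_1|$. A *pass* executes the list once.

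*Lemma 2:* For every machine $\mathcal M$, there are a program, rational vectors $\xi^0,\xi^1$, and constants $\delta,\Delta>0$ such that, for every input $w$, repeated passes from $\xi^0+\vartheta(w)\xi^1$ satisfy the following:

1) $\|\xi\|\le\Delta$ throughout;
2) $|\xi_1|\ge\delta$ whenever an absolute value is taken;
3) after pass $k$, $\xi_1=1$ if $\mathcal M$ has accepted within $k$ steps, and $\xi_1=-1$ otherwise.

*Proof:* Store the constant $1$, the machine state as a list of signs, and the codes of the two halves of the tape. Let $\xi_1$ be the sign that records acceptance.

A code $\chi$ satisfies $1/6\le|\chi|\le1/3$, and its leading symbol is

$$b_1=4\left(|\chi+\tfrac18|-|\chi-\tfrac18|\right).$$

Removing that symbol gives $4\chi-b_1$. Prefixing a symbol $b$ gives $(\chi+b)/4$. For a sign $b$ and a number $|v|\le C$, with $C$ an integer,

$$bv=|v+(C+1)b|-(C+1).$$

Every argument of an absolute value above has modulus at least $1/24$.

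In one machine step, the state and the two leading symbols select one of finitely many affine updates. The indicator of each case is a product of factors $(1\pm b)/2$. The step is therefore a fixed composition of the displayed operations and rational linear maps. Intermediate values are bounded and are kept in spare coordinates, which are cleared at the end of the pass. ■

### C. Undecidability of PTC with Fixed Runge–Kutta Steps

Fix an explicit Runge–Kutta method with rational coefficients. We take unit steps, since any other step can be absorbed into $G$, $\alpha$, and $q$. On the equation $\dot y=-sy$, the method has stage values $R_l(s)y$ and returns $R(s)y$, where $R_l$ and $R$ are polynomials.

*Assumption 1:* There is $s_0>0$ such that $R(s_0)=0$, $R'(s_0)<0$, and $R_l(s_0)>0$ for every stage $l$.

Euler's method satisfies this with $s_0=1$. The Bogacki–Shampine formula [12], which advances the solution in standard RK23 codes, has

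$$R_1=1,\quad R_2=1-\tfrac s2,\quad R_3=1-\tfrac{3s}4+\tfrac{3s^2}8,\quad R=1-s+\tfrac{s^2}2-\tfrac{s^3}6 .$$

Here $R'<0$ and $R_3>0$ everywhere, and $R(3/2)>0>R(2)$. Hence Assumption 1 holds, with $s_0\approx1.596$.

For $q=q^0+\vartheta q^1$, define the convergence factor of the iterates by

$$r(\vartheta)=\limsup_{k\to\infty}\|\lambda_k-\lambda^*\|^{1/k}.$$

*Theorem 1:* Let Assumption 1 hold. Fix a rational $s_*>s_0$ with $R(s_*)\ne0$, a number $\varepsilon>0$, and a machine $\mathcal M$. There exist real algebraic data $H,D,q^0,q^1,\alpha$ and a marked row with the following properties:

1) On every linear piece of (2), the negated Jacobian has its spectrum in $[s_0-\varepsilon,s_*+\varepsilon]$. Moreover, $r(\vartheta)\le|R(s_*)|+\varepsilon$ for all real $\vartheta$.
2) If $\mathcal M$ does not accept $w$, then for $\vartheta=\vartheta(w)$ the marked row is never active and $r(\vartheta)\le\varepsilon$.
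3) If $\mathcal M$ accepts $w$, then for $\vartheta=\vartheta(w)$ the marked row is active at some iterate and $r(\vartheta)\ge|R(s_*)|-\varepsilon$.

*Proof:* We construct (3) with $y=(c,\eta,y_*)$. The block $c$ is a clock, $\eta$ holds the data, and the scalar $y_*$ is excited only upon acceptance.

*Step 1: Symmetric instructions.* Let $\eta=(\xi,\xi',\eta_a,\eta_o)\in\mathbb R^N$, with $N=2d+2$. Start from

$$\bar\eta_0=(\xi^0+\vartheta\xi^1,\,0,\,-1,\,-1).$$

Rewrite the program of Lemma 2 as follows.

- For $\xi\leftarrow M\xi$, apply $\begin{bmatrix}0&M^\top\\ M&0\end{bmatrix}$ to $(\xi,\xi')$, then swap $\xi$ and $\xi'$.
- For an absolute value, swap $\xi_1$ with $\eta_a$, perform an identity step, and swap back. During the identity step, $\eta_a$ is also to be replaced by $-|\eta_a|$.
- At the end of the pass, swap $\xi_1$ with $\eta_o$, perform an identity step, and swap back.

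This gives a cyclic list of symmetric rational matrices $S_1,\dots,S_P$, with $P\ge3$. For $\vartheta=\vartheta(w)$, let $\bar\eta_k$ be the resulting ideal sequence. It is bounded, and its coordinates $\eta_a,\eta_o$ stay away from zero, uniformly in $k$ and $w$. Each of these two coordinates can be positive only at the start of its own identity step. For $\eta_o$, this happens at some time if and only if $\mathcal M$ accepts.

Fix a rational $\theta\in(0,1]$ with $\theta\|S_j\|\le1$ for all $j$.

*Step 2: The clock.* In $\mathbb R^{P+1}$, with basis $e_0,\dots,e_P$ and the convention $e_{P+1}=e_1$, set

$$c_j=e_j+\tfrac35e_0,\qquad n_j=\tfrac54\left(e_j-2e_{j+1}-\tfrac35e_0\right).$$

Direct calculation gives $\nu:=\|n_j\|^2=67/8$ and

$$n_j^\top c_j=\tfrac45,\qquad n_i^\top c_j\le-\tfrac9{20}\ \ (i\ne j),\qquad (I-n_jn_j^\top)c_j=2c_{j+1}. \tag{4}$$

*Step 3: Compensation of the integrator.* Let $\rho>0$ be a small rational number, and put $\mu=R(s_0-\rho)$. Then $\mu=|R'(s_0)|\rho+O(\rho^2)>0$. The local inverse of $R$ at $s_0$ defines a function $g$ on $[0,9]$ by

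$$R\big(s_0-\rho+\rho g(t)\big)=\mu(1-t). \tag{5}$$

We have $g(0)=0$, and $g'\to1$ uniformly as $\rho\to0$. Also, $g$ maps algebraic numbers to algebraic numbers.

Let $\tilde n_j=\sqrt{g(\nu)/\nu}\,n_j$, and let $v_{j1},\dots,v_{jN}$ be the columns of $g(I-\theta S_j)^{1/2}$. Define

$$\begin{aligned}\phi(y)={}&\frac1{4N}\sum_{j=1}^P\sum_{i=1}^N\sum_{\pm}\big[\tilde n_j^\top c\pm\sqrt N\,v_{ji}^\top\eta\big]_+^2\\ &+\frac{g(1+\theta)-g(1-\theta)}2[\eta_a]_+^2+\frac12[\eta_o-y_*]_+^2,\\ f(y)={}&\frac{s_0-\rho}2\|y\|^2+\frac{s_*-s_0+\rho}2\,y_*^2+\rho\,\phi(y).\end{aligned} \tag{6}$$

The marked row is $\eta_o-y_*$. Apply Lemma 1 with $\alpha=s_0-2\rho$, $\ell=\rho$, and $y_0=(c_1,\varepsilon_0\bar\eta_0,0)$, where the rational $\varepsilon_0>0$ is chosen below.

The $2N$ rows with index $j$ form *group* $j$. When they are all active, their cross terms cancel, and they contribute the block diagonal Hessian

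$$g(n_jn_j^\top)\oplus g(I-\theta S_j) \tag{7}$$

to $\phi$.

*Step 4: Stage estimates.* All constants below are independent of $\rho$. Let $\Lambda=\operatorname{diag}(s_0,\dots,s_0,s_*)$. Then $\nabla f(y)=\Lambda y+O(\rho\|y\|)$. By induction on the stages, the stage values $Y_l$ and the next iterate $y^+$ satisfy

$$Y_l=R_l(\Lambda)y+O(\rho\|y\|),\qquad y^+=R(\Lambda)y+O(\rho\|y\|). \tag{8}$$

The inequality $\big|[u+v]_+-[u-v]_+\big|\le2|v|$ shows that the $(\eta,y_*)$ block of $\nabla\phi$ is $O(\|(\eta,y_*)\|)$, whatever the value of $c$. Hence (8) also holds for this block alone, with errors $O(\rho\|(\eta,y_*)\|)$.

The error $e=\lambda-\lambda^*$ obeys $\dot e=-\alpha e-([z]_+-[z^*]_+)$. Therefore

$$\|e_{k+1}\|\le|R(\alpha)|\,\|e_k\|+O(\|y_k\|),\qquad y_k=\hat A^\top e_k.$$

Writing $r_y=\limsup\|y_k\|^{1/k}$, we obtain

$$r_y\le r\le\max\{r_y,|R(\alpha)|\},\qquad R(\alpha)=O(\rho). \tag{9}$$

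On a linear piece of (2), each eigenvalue of the negated Jacobian is either $\alpha$ or an eigenvalue of $\nabla^2f=\Lambda+O(\rho)$. Together with (8) and (9), this proves claim 1 for small $\rho$.

*Step 5: Exact simulation.* We claim that, up to and including the first iterate with $\eta_o>0$,

$$y_k=\big((2\mu)^kc_j,\ \varepsilon_0(\mu\theta)^k\bar\eta_k,\ 0\big),\qquad j\equiv k+1\pmod P. \tag{10}$$

Assume (10) at step $k$. Choose $\varepsilon_0$ small and then $\rho$ small, both independently of $k$ and $w$. By (4), (8), and $R_l(s_0)>0$, all rows of group $j$ are active at every stage, and all rows of the other groups are inactive. By the block version of (8), the rows $\eta_a$ and $\eta_o-y_*$ keep their initial signs at every stage.

The whole step thus takes place in one linear piece, so $y^+=R(\nabla^2f)y$. If $\eta_a,\eta_o<0$, then (5) and (7) give exactly

$$c^+=\mu(I-n_jn_j^\top)c,\qquad \eta^+=\mu\theta S_j\eta,\qquad y_*^+=0 .$$

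If $\eta_a>0$, then $S_j=I$. The curvature of $\phi$ along $\eta_a$ is now $g(1+\theta)$, so this coordinate is multiplied by $-\mu\theta$ instead of $\mu\theta$. This is the required absolute value. Thus (10) follows by induction.

If $\mathcal M$ never accepts, then (10) holds forever and $r_y=2\mu=O(\rho)$. Claim 2 follows from (9).

*Step 6: Acceptance.* Consider the first iterate with $\eta_o>0$. The marked row is active at all stages of the next step. The Hessian of $f$ has a decoupled $2\times2$ block on $(\eta_o,y_*)$, with off-diagonal entry $-\rho$ and eigenvalues $s_0+O(\rho)$ and $s_*+O(\rho)$. Consequently,

$$y_*^+=-\rho\left(\frac{R(s_*)}{s_*-s_0}+O(\rho)\right)\eta_o,\qquad \|\eta^+\|=O(\rho\,\eta_o).$$

After this step, $y_*\ne0$ and $|y_*|\ge\gamma\|\eta\|$, for a constant $\gamma>0$ independent of $\rho$. Whenever this inequality holds, the block version of (8) gives

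$$|y_*^+|\ge\big(|R(s_*)|-O(\rho)\big)|y_*|,\qquad \|\eta^+\|=O(\rho|y_*|).$$

For small $\rho$, the inequality is therefore preserved at all later steps, whatever the clock does. Claim 3 follows from (9). ■

In particular, take Euler's method and $s_*$ close to $1$. Then unit-step gradient descent is Turing universal on a strongly convex, piecewise quadratic $C^1$ function whose Hessians are all arbitrarily close to the identity.

### D. EXPTIME-Hardness of the PTC Flow

The clock (4) relies on steps that overshoot, and the flow takes no such steps. We use instead a clock with exponentially many ticks. Each tick performs an orthogonal projection with doubly exponentially small error, which is accurate enough to preserve an exponentially long tape.

*Lemma 3:* Up to a fixed positive factor, one pass of a program can be performed by a list of orthogonal projections onto half-spaces $\{\eta:a_j^\top\eta\le0\}$, $j=1,\dots,P$. The vectors $a_j$ are integer, with $\|a_j\|^2\in\{1,2\}$. The list uses extra coordinates that start and end at zero. For one marked index $j^*$, the value of $a_{j^*}^\top\eta$ just before that projection is a fixed positive multiple of the output $\xi_1$.

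*Proof:* A projection onto a hyperplane is a composition of two half-space projections. The updates $\eta_i\leftarrow0$ and $\eta_i\leftarrow\min\{\eta_i,0\}$ are projections. With a helper coordinate $t=0$, projecting onto $\{t=\eta_i\}$ and then clearing $t$ halves $\eta_i$.

To add two coordinates, halve $\eta_i$, project onto $\{t=\pm\eta_j\}$, project onto $\{t=\eta_i\}$, and clear $t$. Then halve $\eta_j$ once and every coordinate other than $i,j$ twice. The result is the update $\eta_i\leftarrow\eta_i\pm\eta_j$, with the whole vector divided by $4$.

With a scratch block, these operations give every integer matrix, and hence every rational matrix up to scale. They also give $-|\xi_1|=\xi_1+2\min\{-\xi_1,0\}$. All maps are positively homogeneous, so the scale factors multiply.

Finally, copy $\xi_1$ to a scratch coordinate, project that coordinate onto the nonpositive half-line, and clear it. The middle operation is the marked projection. ■

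*Proposition 1:* Fix a machine $\mathcal M$ and $\varepsilon>0$. For every sufficiently large $k$, one can compute, in time polynomial in $k$, rational data $H,D,q^0,q^1,\alpha$ and a marked row. There are $O(k)$ rows, and $\operatorname{cond}(G)\le1+\varepsilon$. With $T=16^k$ and $q=q^0+\vartheta(w)q^1$, the flow (2) satisfies the following:

1) if $\mathcal M$ accepts $w$ within $2^{k-3}$ steps, the marked row is active at some time in $[0,T]$;
2) if $\mathcal M$ never accepts $w$, the marked row is inactive throughout $[0,T]$.

The same alternatives hold for the first $K$ Euler iterates with a rational step at most $1/\|G\|$. The step and $K$ are computed with the data.

*Proof:* Take the projections of Lemma 3 for the program of Lemma 2. Constants below depend only on $\mathcal M$.

*Step 1: The potential.* Introduce a unit $u$, a ramp $v$, clock variables $v_{j,i}$, gates $\Gamma_j$, and the data $\eta$, where $1\le j\le P$ and $1\le i\le k$. With $\omega=2^{1-k}$, define the linear forms

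$$v_{j,0}=v+\omega\Big(\tfrac12+\tfrac{j-1/2}{P}\Big)u,\qquad \zeta_{j,i}=4v_{j,i-1}-2u,\qquad \sigma_j=v_{j,k}-\tfrac{u}{2P}.$$

Let

$$\begin{aligned}2\Phi={}&\frac{v^2}{T}+\sum_{j,i}T^{-2i}\Big(v_{j,i}^2+[\zeta_{j,i}-v_{j,i}]_+^2+[-\zeta_{j,i}-v_{j,i}]_+^2\Big)\\ &+T^{-2k-2}\sum_j\Big(\Gamma_j^2+[\sigma_j-\Gamma_j]_+^2+[a_j^\top\eta-\Gamma_j]_+^2\Big).\end{aligned}$$

In the coordinates $Y=(u,v,T^{-i}v_{j,i},T^{-k-1}\Gamma_j,T^{-k-1}\eta)$, we have $\Phi=\frac12\|[AY]_+\|^2$. The matrix $A$ is rational, with $O(k)$ rows and entries of $O(k^2)$ bits. Mark the row $a_{j^*}^\top\eta-\Gamma_{j^*}$.

As long as $u,v,v_{j,i},\Gamma_j$ are at most $2$ in modulus, the system $\dot Y=-\nabla\Phi(Y)$ reads

$$\begin{aligned}\dot u&=O(T^{-2}),\qquad \dot v=-v/T+O(T^{-2}),\\ \dot v_{j,i}&=-v_{j,i}+[\zeta_{j,i}-v_{j,i}]_++[-\zeta_{j,i}-v_{j,i}]_++O(T^{-2}),\\ \dot\Gamma_j&=-\Gamma_j+[\sigma_j-\Gamma_j]_++[a_j^\top\eta-\Gamma_j]_+,\\ \dot\eta&=-\textstyle\sum_ja_j[a_j^\top\eta-\Gamma_j]_+ .\end{aligned} \tag{11}$$

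The last two equations are exact.

*Step 2: The clock.* Define reference signals by

$$u^\circ=1,\quad v^\circ=\tfrac12e^{-t/T},\quad v^\circ_{j,i}=|2v^\circ_{j,i-1}-1|,\quad \Gamma_j^\circ=\tfrac12[\sigma_j^\circ]_+,$$

and start these variables at their reference values. Start $\eta$ at the initial vector of the program, scaled by a fixed rational factor so that $\|\eta(0)\|\le1/(20P)$. By (11), the gates remain nonnegative, and therefore $\|\eta\|$ is nonincreasing.

The errors in $u$ and $v_{j,0}$ are $O(1/T)$ on $[0,T]$. Apart from its $O(T^{-2})$ term, the right-hand side for $v_{j,i}$ has slope at most $-1$ in $v_{j,i}$. It is $1$-Lipschitz in $\zeta_{j,i}$ and vanishes at $v_{j,i}=|\zeta_{j,i}|/2$. Since $|\dot v^\circ_{j,i}|\le2^i/T$, the largest error $E_i$ at level $i$ satisfies

$$E_i\le4E_{i-1}+O(2^i/T).$$

Thus $E_i=O(4^{-k})$ for all $i\le k$. The same comparison gives

$$|\Gamma_j-\Gamma_j^\circ|\le\frac{\sqrt2}{20P}+O(4^{-k}). \tag{12}$$

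For large $k$, these estimates keep the variables below $2$, so they hold on all of $[0,T]$.

Define the phase $\varphi=(\frac12-v^\circ)/\omega$. On $[0,1]$, the $k$-th iterate of $v\mapsto|2v-1|$ is $2^k$ times the distance to the odd multiples of $2^{-k}$. Hence

$$v^\circ_{j,k}=2\operatorname{dist}\Big(\varphi,\ \tfrac{j-1/2}{P}+\mathbb Z\Big).$$

A *slot* $j$ is a time interval on which $\varphi$ runs from $(j-1)/P$ to $j/P$, modulo $1$. The interval $[0,T]$ contains at least $2^{k-3}$ complete cycles of slots, and at most $P2^k$ slots.

Outside the slots $j$, we have $\Gamma_j^\circ\ge1/(4P)$, so (12) gives $\Gamma_j>a_j^\top\eta$. On the middle quarter of a slot $j$, measured in phase, $\sigma_j^\circ\le-1/(4P)$ and therefore $\sigma_j<0$. This quarter lasts at least $8^k/P$, because $\dot\varphi\le2^k/(4T)$.

*Step 3: One slot performs one projection.* During a slot $j$, only the $j$-th term of $\dot\eta$ can be nonzero. Put $p=a_j^\top\eta$. If $p\le0$ at the start of the slot, the row stays inactive and $\eta$ does not move.

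Otherwise, $\eta$ moves along $-a_j$, and $p$ is nonincreasing and stays nonnegative. On the middle quarter, $V=\frac12(p^2/\|a_j\|^2+\Gamma_j^2)$ satisfies

$$\dot V=-[p-\Gamma_j]_+^2-\Gamma_j^2\le-\tfrac23V, \tag{13}$$

where we used $p\le[p-\Gamma_j]_++\Gamma_j$. The slot therefore applies the $j$-th projection with error $O(e^{-8^k/(3P)})$.

Projections are nonexpansive, so the accumulated error is $O(2^ke^{-8^k/(3P)})$. In the exact projection sequence, each marked value has modulus at least $e^{-C2^k}$ for a constant $C$. For large $k$, this exceeds twice the accumulated error.

If $\mathcal M$ never accepts, then $p<0$ at the start of every marked slot, and the marked row is never active. If $\mathcal M$ accepts in time, then $p$ strictly decreases during some marked slot, so that row is active.

*Step 4: The QP.* Apply Lemma 1 with $y_0=Y(0)$, $\ell=1$, and an integer $\alpha\ge\|\hat A\|_F^2/\varepsilon$ of polynomial bit size. Then $\operatorname{cond}(G)\le1+\varepsilon$. By homogeneity, $y(t)=e^{-(\alpha+1)t}Y(t)$, so $Ay$ and $AY$ have the same signs.

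*Step 5: Euler steps.* Choose $h$ with $1/h=4+\lceil\|\hat A\|_F^2\rceil$, and set $K=T/h$. The step $h'=1/(\alpha+1+1/h)$ is at most $1/\|G\|$ and gives

$$y^+=(h'/h)\big(y-h\nabla\Phi(y)\big).$$

By homogeneity, it suffices to repeat Steps 2 and 3 for Euler's method on (11) with step $h\le1/4$, using $v^\circ=\frac12(1-h/T)^{t/h}$.

The scalar updates of the clock and gate variables are contractions with factor $1-h$, so the tracking bounds persist. Also, $\Gamma_j^+\ge(1-h)\Gamma_j\ge0$, and $p^+\ge(1-2h)p$ when $p>0$. By induction, each data update is a partial projection onto a single half-space, and $\|\eta\|$ does not increase.

Finally, on the middle quarter, $(p/\|a_j\|,\Gamma_j)$ performs gradient descent on $F=\frac12([p-\Gamma_j]_+^2+\Gamma_j^2)$. This function is homogeneous of degree two, with $\|\nabla F\|^2\le8F$. Hence

$$V^+\le V-2hF+4h^2F\le(1-h/3)V,$$

which replaces (13). ■

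*Theorem 2:* Fix $\varepsilon>0$. The input consists of rational data for (1) and (2) with $\operatorname{cond}(G)\le1+\varepsilon$, and a row index.

1) Deciding whether the flow activates that row by a time $T$, given in binary, is EXPTIME-hard.
2) Deciding whether Euler's method, with a given rational step at most $1/\|G\|$, activates it within $K$ steps, with $K$ given in binary, is EXPTIME-complete.

Neither problem has a polynomial-time algorithm.

*Proof:* Let $\mathcal M$ decide a language in $2^{\pi(n)}$ steps, for a polynomial $\pi$. Proposition 1, with $k=\pi(|w|)+k_0$ and $k_0$ a large constant, is a polynomial-time many-one reduction to either problem.

For membership, $K$ Euler steps can be simulated exactly with rationals whose length is polynomial in $K$ and the input size. The last claim follows from the time hierarchy theorem [13], by which $\mathrm P\ne\mathrm{EXPTIME}$. ■

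## III. Application to Model Predictive Control

Every QP above is a condensed linear MPC problem of horizon one. Take the plant $p^+=p+Du$, the cost $\frac12u^\top Hu$, and the state constraint $p^+\le0$. The current state is then $p=-q$. Thus $\vartheta$ moves the measured state along a line, while the controller stays fixed.

For both Euler's method and the Bogacki–Shampine formula, $R$ decreases from $1$ to $-1$ on the stability interval $[0,\bar s]$. The limits are $\bar s=2$ and $\bar s\approx2.513$, respectively.

*Corollary 1:* For either method with unit step and every $\varepsilon\in(0,1/2)$, there are two fixed MPC problems with algebraic data, whose input is a rational $\vartheta$, with the following properties:

1) In the first, the spectra of all linear pieces lie strictly inside the stability interval, and the solver converges for every $\vartheta$. No algorithm distinguishes $r(\vartheta)\le\varepsilon$ from $r(\vartheta)\ge1-\varepsilon$.
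2) In the second, the spectra lie in $(0,\bar s+\varepsilon]$. No algorithm decides whether the solver converges.

*Proof:* Apply Theorem 1 to a machine with an undecidable acceptance problem. For the first claim, take $s_*$ slightly below $\bar s$, so that $1-\varepsilon<|R(s_*)|<1$. For the second, take $s_*$ slightly above $\bar s$, so that $|R(s_*)|>1$. In both cases, choose the tolerance in Theorem 1 sufficiently small. ■

The asymptotic number of iterations per correct digit is $1/\log_{10}(1/r)$. By the first claim, no algorithm approximates it within any fixed factor on all such problems.

Over a finite horizon, one may still seek a partition of the parameters in the manner of [2]. The next result bounds its size from below.

*Corollary 2:* There is $c>0$ such that, for infinitely many $m$, some one-parameter MPC problem with rational data and $m$ constraints has the following property. The set of parameters for which the flow activates a given row by a given time has at least $2^{2^{cm}}$ connected components.

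*Proof:* Apply Proposition 1 to a linear-time machine that accepts exactly when the last input symbol is $1$. It handles all words of some length $n=\Omega(2^k)$. Their codes increase in lexicographic order, and their last symbols alternate in that order. The activation set therefore has at least $2^{n-1}$ components, while $m=O(k)$. ■

By comparison, the optimal control law has at most $2^m$ affine pieces along the same line. The behavior of the solver can thus be exponentially more complicated than the explicit solution of the problem.

## IV. Conclusions

Global convergence does not make PTC predictable. In exact arithmetic and from the zero multiplier, its Euler and RK23 discretizations with suitable fixed steps are Turing universal, and the activations of its flow are EXPTIME-hard to predict. Neither linear independence of the constraints nor a condition number near one makes the activations predictable.

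These results concern exact predictions. They do not rule out conservative iteration bounds at a fixed tolerance, since the computations occur at very small amplitudes near a degenerate optimum and do not survive rounding. Theorem 1 also leaves open general adaptive step sequences and methods whose stability polynomial has no positive root, such as the classical fourth-order formula. A matching upper bound for the flow in Theorem 2 remains open as well.

## References

[1] L. Calogero, M. Pagone, and A. Rizzo, "Enhanced quadratic programming via pseudo-transient continuation: An application to model predictive control," *IEEE Control Systems Letters*, 2024, doi: 10.1109/LCSYS.2024.3410895.

[2] D. Arnström and D. Axehill, "A unifying complexity certification framework for active-set methods for convex quadratic programming," *IEEE Transactions on Automatic Control*, vol. 67, no. 6, 2022.

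[3] A. Balavoine, J. Romberg, and C. J. Rozell, "Convergence and rate analysis of neural networks for sparse approximation," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 23, no. 9, 2012.

[4] J. Nutini, M. Schmidt, and W. Hare, "'Active-set complexity' of proximal gradient: How long does it take to find the sparsity pattern?" *Optimization Letters*, vol. 13, 2019.

[5] G. P. Langlois, A. Onwunta, and J. Darbon, "Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions," arXiv:2610.30300, 2026.

[6] J. Fearnley and R. Savani, "The complexity of the simplex method," in *ACM Symposium on Theory of Computing*, 2015.

[7] V. Chatziafratis, T. Roughgarden, and J. R. Wang, "On the computational power of online gradient descent," in *Conference on Learning Theory*, 2019.

[8] J. Šíma and P. Orponen, "Continuous-time symmetric Hopfield nets are computationally universal," *Neural Computation*, vol. 15, no. 3, 2003.

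[9] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *Journal of Computer and System Sciences*, vol. 50, no. 1, 1995.

[10] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *Journal of Computer and System Sciences*, vol. 62, no. 3, 2001.

[11] M. Telgarsky, "Benefits of depth in neural networks," in *Conference on Learning Theory*, 2016.

[12] P. Bogacki and L. F. Shampine, "A 3(2) pair of Runge–Kutta formulas," *Applied Mathematics Letters*, vol. 2, no. 4, 1989.

[13] J. Hartmanis and R. E. Stearns, "On the computational complexity of algorithms," *Transactions of the American Mathematical Society*, vol. 117, 1965.
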